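# Three Is the Sharp Multiplicative Factor in Fast-Rate Error Bounds for Kernel $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-rate analyses of multiple kernel $k$-means (MKKM) bound the population error by $\frac{\theta}{\theta-1}$ times the empirical error plus a remainder. Du et al. (2025) proposed to reduce this remainder through the principal eigenvalue proportion (PEP). We study how far such bounds can be improved and find a transition at $\theta=3/2$. For every bounded kernel, with high probability, all sets of $k$ centers satisfy $R\le3\hat R+\mathcal O(k/n)$. There is no logarithmic factor and no assumption on the spectrum. For every factor below three, a construction from binary codes forces a remainder of order at least $\frac{k\log k}{n\log\log k}$, even when the PEP is arbitrarily close to one. For every factor above three, we determine the optimal remainder with learned kernel weights, up to constants, in terms of $n$, $k$, the number of views and the PEP.

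## 1 Introduction

Late fusion multi-view clustering combines base partitions from several views into one clustering. Du et al. (2025) cast this task as MKKM and analyze it through inequalities of the form

$$R(\ell)\le\frac{\theta}{\theta-1}\hat R(\ell)+\Delta\qquad\text{for all hypotheses }\ell. \tag{1}$$

Here $R$ and $\hat R$ are the population and empirical clustering errors, and $\theta>1$. Their remainder depends on the share of each kernel's trace carried by its $t$ largest eigenvalues. This dependence motivates their graph filtering algorithm.

Two questions are left open. The first concerns the multiplicative factor. In local Rademacher analysis, changing $\theta$ only changes a constant in the remainder, which suggests that all fixed factors behave alike. The second concerns the PEP: without lower bounds, one cannot tell how much a concentrated spectrum helps.

We address both by comparing two clusterings whose training sets share one point. The contributions are as follows.

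- **Factor three suffices.** For a fixed kernel bounded by $b$, inequality (1) holds at $\theta=3/2$ with $\Delta=\mathcal O(b(k+\log(1/\delta))/n)$ and probability $1-\delta$ (Theorem 1).
- **The effect of the PEP is determined above three.** Suppose that $m$ kernels have $t$-PEP at least $1-\tau$, with $t\ge3$ and $n\ge k+\log m$. For $\theta<3/2$, the optimal remainder has order (Theorem 2)
$$\frac bn\Big(\log m+\max_{1\le s\le m}\frac{k^{1-2/(st)}}s\Big)+b\min\Big\{\tau,\frac kn\Big\}.$$
- **No smaller factor suffices.** For every $\theta>3/2$, the remainder must exceed $bk/n$ by a factor of order at least $\log k/\log\log k$ (Theorem 3).

## 2 Related Work

We review the two closest lines of work and the sources of our techniques.

### 2.1 Fast Rates and Eigenvalue Proportion

Inequalities of type (1) come from local Rademacher complexity (Bartlett, Bousquet, and Mendelson 2005). Using the PEP $\beta(K,t)$ of Liu et al. (2017), Du et al. (2025, Theorem 1) state (1) with

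$$\Delta=\frac{c_1}{\sqrt{n\sum_{p=1}^m\beta(K_p,t)}}+\frac{48\theta bt+(44b+20b\theta)\log(1/\delta)}n, \tag{2}$$

and argue that a rate $\mathcal O(1/n)$ follows under polynomial spectral decay. We do not use (2), and we compare it with our lower bounds in Remark 1.

General optimistic bounds (Srebro, Sridharan, and Tewari 2010; Reeve and Kabán 2020) allow any factor above one but lose powers of $\log n$. Levrard (2015) obtains a $1/n$ excess risk for $k$-means under a margin condition. Czumaj and Sohler (2007) give multiplicative and additive guarantees for approximation algorithms run on a sample.

### 2.2 Dimension-Free Bounds for $k$-Means

The excess risk of $k$-means in a Hilbert ball has the classical lower bound $\sqrt{k/n}$ (Bartlett, Linder, and Lugosi 1998). The upper bound $k/\sqrt n$ of Biau, Devroye, and Lugosi (2008) was improved by Appert and Catoni (2021), among others, and then to $\sqrt{k\log k/n}$ by Cohen-Addad, Lattanzi, and Schwiegelshohn (2025). The recent preprint *Optimal Rates for Learning $k$-Means* treats each dimension $d$, with a factor depending on $\min\{d,\log k\}$. These are additive guarantees. To our knowledge, the smallest multiplicative factor that permits a remainder $\mathcal O(k/n)$ has not been identified before.

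Several of our ingredients have precedents. A ratio of three between squared Euclidean distances appears in the hardness reductions of Cohen-Addad, Karthik, and Lee (2022). The sign of the cross term in Lemma 2 is the mechanism behind the Markov type of Hilbert space (Ball 1992). Lemma 3 is a Herbst argument, close in spirit to Samson (2007). Lemma 6 is a random coding bound for the second generalized Hamming weight of Wei (1991).

## 3 Notations and Preliminaries

Let $S=(x_1,\dots,x_n)$ be drawn i.i.d. from $P$ on $\mathcal X$, with empirical measure $P_n$. The kernels $K_1,\dots,K_m$ have feature maps $\Phi_p$ into separable Hilbert spaces, and $K_p(x,x)\le b$. For $\gamma$ in the probability simplex, the kernel $\sum_p\gamma_p^2K_p$ has feature map $\Phi_\gamma=(\gamma_p\Phi_p)_p$. The MKKM loss class $\mathcal L$ consists of the functions

$$\ell(x)=\min_{1\le j\le k}\sum_{p=1}^m\gamma_p^2\|\Phi_p(x)-c_{jp}\|^2,\qquad\|c_{jp}\|^2\le b.$$

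It includes the losses of all centroid codebooks. We write $R(\ell)=P\ell$, $\hat R(\ell)=P_n\ell$ and $A=\theta/(\theta-1)$. Thus $A\ge3$ exactly when $\theta\le3/2$.

**Definition 1** (Liu et al. 2017). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $K$, or equivalently of $\mathbb E[\Phi\otimes\Phi]$. The $t$-PEP is $\beta(K,t)=\sum_{i\le t}\lambda_i/\sum_i\lambda_i$, with value one for the zero operator.

**Definition 2.** For $\tau\in[0,1]$, the *optimal remainder* $\Delta_\theta(n,k,m,t,\tau)$ is the infimum of the numbers $\Delta$ with the following property. For all $P$ and all kernels as above with $\min_p\beta(K_p,t)\ge1-\tau$, inequality (1) holds on $\mathcal L$ with probability at least $1/2$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants unless a subscript shows a dependence. In proofs of upper bounds we rescale to $b=1/4$, so that all distances are at most one. By continuity, centers may be restricted to a countable dense set. Expected suprema may then be bounded on finite subclasses.

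## 4 Resampling a Cluster

A *rule* assigns to each sample a partition of $\mathcal X$ into at most $N$ cells and a function $\psi_S:\mathcal X\to[0,T]$. Its output does not depend on the order of the sample. The sample indices in one cell form a *block*.

Let $S'=(x_1,x_2',\dots,x_n')$ share its first point with $S$ and be otherwise independent. Put $\xi=x_1$. Apply the rule to $S'$, and let $\zeta$ be the point at a uniformly random index in the block of index $1$. Two facts will be used repeatedly.

- Given $\xi$, the sample $S$ is independent of $(S',\zeta)$.
- The pair $(\xi,\zeta)$ is exchangeable, so $\zeta\sim P$. Indeed, it has the law obtained by choosing a uniform index of $S'$ and then a uniform index in the same block.

The first lemma shows that $\zeta$ acts almost like a fresh test point for $S$.

**Lemma 1.** *Let $\bar\psi(x)=\mathbb E\psi_S(x)$. For every measurable $\omega:\mathcal X^2\to[0,1]$,*

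$$\mathbb E\big[\omega(\xi,\zeta)(\bar\psi(\zeta)-\psi_S(\zeta))\big]\le\frac{TN}n+\sqrt{\frac Nn\,\mathbb EP\psi_S^2}.$$

*For $\omega=1$, the left side equals $\mathbb EP\psi_S-\mathbb E\psi_S(\zeta)$.*

*Proof.* Let $B$ be the block of index $1$. By symmetry, $n\,\mathbb E|B|^{-1}$ is the expected number of blocks, so $\mathbb E|B|^{-1}\le N/n$. The event that $\zeta$ is drawn at index $1$ therefore contributes at most $TN/n$.

Off this event, and given $\xi=x'$, the point $\zeta$ has the following sub-probability density with respect to $P$:

$$\kappa(x',x)=(n-1)\,\mathbb E\big[\mathbf 1\{2\in B\}/|B|\ \big|\ x_1=x',\,x_2=x\big].$$

Put $W(x)=\frac1n\sum_i\omega(x_i,x)\kappa(x_i,x)$. Since $\psi_S$ is symmetric in the sample, the remaining contribution is

$$\mathbb E\int W(\bar\psi-\psi_S)\,dP=-\int\operatorname{Cov}\big(W(x),\psi_S(x)\big)\,dP(x).$$

Each $W(x)$ is an average of independent terms. By Jensen's inequality,

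$$\int\operatorname{Var}W\,dP\le\frac1n\iint\kappa^2\,dP\,dP\le\frac{(n-1)^2}n\,\mathbb E\frac{\mathbf 1\{2\in B\}}{|B|^2}\le\mathbb E\frac{|B|-1}{|B|^2}\le\frac Nn.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

Now fix a bounded feature map $\Phi$. Suppose that the rule also marks some cells as *active* and gives each of them a center. Let $I$ and $I'$ indicate that $\xi$ lies in an active cell for $S$ and for $S'$. Let $\mu$ and $c$ be the feature mean and the center of its block in $S$. Define

$$U=I'(\Phi(\zeta)-\Phi(\xi)),\quad V=I(\Phi(\xi)-c),\quad Y=I(\Phi(\xi)-\mu),\quad Z=I(\mu-c).$$

Put $y(\xi)=\mathbb E[Y\mid\xi]$ and $v(\xi)=\mathbb E[V\mid\xi]$.

**Lemma 2.** *With $\sigma=\mathbb E\|Z\|^2+\mathbb E\|y\|^2+\mathbb E\|v\|^2$,*

$$\mathbb E\|U+V\|^2\le3\,\mathbb E\|V\|^2-\sigma.$$

*Proof.* Averaging within blocks gives $\mathbb E\|V\|^2=\mathbb E\|Y\|^2+\mathbb E\|Z\|^2$ and $\mathbb E\|U\|^2=2\mathbb E\|Y\|^2$. Given $\xi$, the vectors $U$ and $V$ are independent, with means $-y$ and $v$. Hence

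$$3\mathbb E\|V\|^2-\mathbb E\|U+V\|^2=2\mathbb E\|Z\|^2+2\mathbb E\langle y,v\rangle=\sigma+\mathbb E\|Z\|^2-\mathbb E\|v-y\|^2.$$

This is at least $\sigma$, because $v-y=\mathbb E[Z\mid\xi]$. ∎

The next lemma converts bounds in expectation into tail bounds.

**Lemma 3.** *Consider a countable, uniformly bounded family of pairs $(h,\varphi)$, where $h\in\mathbb R$ and $\varphi\ge0$ is a function on $\mathcal X$. For $\lambda,z>0$, with probability at least $1-e^{-z}$,*

$$\sup\,[h-P_n\varphi-\lambda P\varphi^2]\le\mathbb E\sup\,[h-P_n\varphi]+\frac z{\lambda n}.$$

*Proof.* It suffices to treat finite families. We use the following consequence of Theorem 6.15 in Boucheron, Lugosi, and Massart (2013). Let $G$ be a bounded function of independent variables, and let $G_i'$ result from resampling the $i$-th variable. Then

$$\operatorname{Ent}(e^{\lambda G})\le\lambda^2\sum_i\mathbb E\big[e^{\lambda G}(G-G_i')_+^2\big],$$

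where $\operatorname{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$.

Take $G=G_\lambda=n\max[h-P_n\varphi-\lambda P\varphi^2]$, with maximizer $\varphi_*$. Since $G-G_i'\le\varphi_*(x_i')$, the entropy is at most $n\lambda^2\mathbb E[e^{\lambda G}P\varphi_*^2]$. Moreover, $G_\lambda$ is Lipschitz in $\lambda$, with derivative $-nP\varphi_*^2$ almost everywhere. For almost every $\lambda$, therefore,

$$\frac d{d\lambda}\frac{\log\mathbb Ee^{\lambda G_\lambda}}\lambda=\frac{\lambda^{-2}\operatorname{Ent}(e^{\lambda G_\lambda})-n\mathbb E[e^{\lambda G_\lambda}P\varphi_*^2]}{\mathbb Ee^{\lambda G_\lambda}}\le0.$$

Thus $\mathbb Ee^{\lambda G_\lambda}\le e^{\lambda\mathbb EG_0}$, and Markov's inequality applies. ∎

## 5 Generalization Error Analysis of MKKM

### 5.1 Generalization Bounds with Factor Three

Lemmas 1 and 2 give the factor three with a square-root error term. To remove that term, we show that near equality forces the loss to have a small second moment.

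**Theorem 1.** *Let $m=1$, or fix the weights $\gamma$ in advance. There is an absolute constant $C$ such that, with probability at least $1-\delta$, every choice of $k$ centers satisfies*

$$R(\ell)\le3\hat R(\ell)+\frac{Cb\,(k+\log(1/\delta))}n.$$

*Proof.* Consider any rule that selects a loss $\ell=\ell_S$. Use its Voronoi cells, all active. Then $\ell(\zeta)\le\|U+V\|^2$ and $\mathbb E\|V\|^2=\mathbb E\hat R$. Put

$$Q=\mathbb EP\ell^2,\qquad\bar\ell(x)=\mathbb E\ell_S(x),\qquad u(\xi)=\mathbb E[\|V\|^2\mid\xi],$$

and define

$$\Gamma=\mathbb E[\|U+V\|^2\mid\xi,\zeta]-\bar\ell(\zeta)=\|U\|^2+2\langle U,v(\xi)\rangle+u(\xi)-\bar\ell(\zeta). \tag{3}$$

Lemma 1 with $\omega=\mathbf 1\{\Gamma<0\}$ gives $\mathbb E\Gamma_-\le k/n+\sqrt{kQ/n}$. Lemma 2 gives $\mathbb E\Gamma\le3\mathbb E\hat R-\mathbb ER-\sigma$. Since $|\Gamma|=\Gamma+2\Gamma_-$,

$$\Lambda:=\sigma+\mathbb E|\Gamma|+\frac kn\le3\mathbb E\hat R-\mathbb ER+\frac{3k}n+2\sqrt{\frac{kQ}n}. \tag{4}$$

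We claim that $Q\lesssim\Lambda$. Let $F=\mathbb E\|U\|^4$ and $g=\bar\ell+u$.

*Step 1: reduction to $F$.* The vector $Y$ has the law of $-\mathbb E[U\mid S']$, so $\mathbb E\|Y\|^4\le F$. Also $\mathbb E\|Z\|^4\le\sigma$. Hence $\mathbb E\|V\|^4\lesssim F+\Lambda$. Lemma 1 applied to $\ell^2$, together with $\ell^4\le\ell^2$, gives

$$Q\le\mathbb E\|U+V\|^4+k/n+\sqrt{kQ/n}.$$

Consequently,

$$Q\lesssim F+\Lambda,\qquad Pg^2\le2Q+2\mathbb E\|V\|^4\lesssim F+\Lambda. \tag{5}$$

*Step 2: a weighted bound on $F$.* Since $u\ge\|v\|^2$, equation (3) gives $\|U+v(\xi)\|^2\le g(\zeta)+|\Gamma|$. Thus $\|U\|^2\le2g(\zeta)+2|\Gamma|+2\|v(\xi)\|^2$. Multiplying by $\|U\|^2\le1$ yields

$$F\le2\,\mathbb E[g(\zeta)\|U\|^2]+2\Lambda. \tag{6}$$

*Step 3: exchangeability.* Let $\tilde\Gamma$ be (3) with $\xi$ and $\zeta$ interchanged. It has the same law as $\Gamma$, and subtraction gives

$$g(\zeta)-g(\xi)=\tilde\Gamma-\Gamma+2\langle U,v(\xi)+v(\zeta)\rangle. \tag{7}$$

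By exchangeability, $\mathbb E[g(\zeta)\langle\Phi(\zeta),U\rangle]=-\mathbb E[g(\xi)\langle\Phi(\xi),U\rangle]$. Since $\mathbb E[U\mid\xi]=-y(\xi)$, we obtain

$$\begin{aligned}\mathbb E[g(\zeta)\|U\|^2]&=2\mathbb E[g(\xi)\langle\Phi(\xi),y(\xi)\rangle]-\mathbb E[(g(\zeta)-g(\xi))\langle\Phi(\xi),U\rangle]\\&\le\sqrt{\sigma Pg^2}+\mathbb E|\Gamma|+2\sqrt{\sigma F}.\end{aligned}$$

The inequality uses (7), $\|\Phi\|\le1/2$ and $\|U\|\le1$. With (5) and (6), this gives $F\lesssim\sqrt{\Lambda(F+\Lambda)}+\Lambda$, and so $F\lesssim\Lambda$. By (5), $Q\le C_0\Lambda$ for an absolute constant $C_0$.

*Step 4: conclusion.* Insert the claim into (4), and use $2\sqrt{kQ/n}\le Q/(2C_0)+2C_0k/n$. Every rule then satisfies

$$\mathbb E\Big[R(\ell)+\frac{P\ell^2}{2C_0}-3\hat R(\ell)\Big]\le\frac{(3+2C_0)k}n.$$

Choosing the maximizer over a finite subclass gives the same bound for the expected supremum. Apply Lemma 3 with $\varphi=3\ell$, $h=R(\ell)+P\ell^2/(2C_0)$ and $\lambda=1/(18C_0)$. The second-moment terms cancel, and the theorem follows. ∎

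### 5.2 Optimal Generalization Bounds with PEP

We now allow learned weights and account for the spectrum. Define

$$k_{\rm eff}=\max_{s\in\{1,\dots,m\}}\frac{k^{1-2/(st)}}s.$$

**Theorem 2.** *Let $1<\theta<3/2$ and $t\ge3$, and suppose that $\beta(K_p,t)\ge1-\tau$ for all $p$. With probability at least $1-\delta$, every $\ell\in\mathcal L$ satisfies*

$$R(\ell)\le\frac\theta{\theta-1}\hat R(\ell)+C_\theta b\Big(\frac{k_{\rm eff}+\log(m/\delta)}n+\min\Big\{\tau,\frac kn\Big\}\Big).$$

*Moreover, for $n\ge k+\log m$,*

$$\Delta_\theta(n,k,m,t,\tau)\asymp_\theta b\Big(\frac{k_{\rm eff}+\log m}n+\min\Big\{\tau,\frac kn\Big\}\Big).$$

The proof treats distance scales separately, because small weights and nearby centers matter only at small scales. Fix an integer $J>16$ and put $\varepsilon=1/J$. For $r>0$, $a=\varepsilon^Jr$ and a function $f\ge0$, let

$$\psi_f=f^2\mathbf 1\{a/\varepsilon<f\le\varepsilon r\},\qquad\varphi_f=3f^2\mathbf 1\{a<f\le r\}+2\varepsilon^2r^2\mathbf 1\{f>r\}.$$

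**Lemma 4.** *Fix a bounded feature map $\Phi$ and a countable class of functions $f\ge0$. Suppose that each $f$ is uniformly within $\varepsilon a$ of $\operatorname{dist}(\Phi(\cdot),C_f)$ for a set $C_f$ of at most $N$ centers. With probability at least $1-e^{-z}$, every $f$ in the class satisfies*

$$(1-11\varepsilon)P\psi_f\le P_n\varphi_f+\varepsilon P\varphi_f+\frac{r^2(N+3z/\varepsilon)}n.$$

*Proof.* Consider a rule that selects $f$. Make $\{f>r\}$ one cell. Divide each of $\{f\le a\}$ and $\{a<f\le r\}$ by nearest center in $C_f$, and mark only the cells of the second set as active. There are at most $3N$ cells.

If $\xi$ lies in the cell $\{f>r\}$ in either run, we use $\psi_f(\zeta)\le\varepsilon^2r^2$. This event has probability at most $2\mathbb EP_n\{f>r\}$.

Otherwise, any inactive cell containing $\xi$ lies within $(1+\varepsilon)a$ of its nearest center. Therefore

$$f(\zeta)\le\|U+V\|+3(1+\varepsilon)a+\varepsilon a\le\|U+V\|+4a.$$

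Since $\psi_f$ vanishes unless $a<\varepsilon f$, this implies $(1-4\varepsilon)^2\psi_f(\zeta)\le\|U+V\|^2$.

We also have $\|V\|\le(1+\varepsilon)If(\xi)$. Lemma 2 now gives $(1-10\varepsilon)\mathbb E\psi_f(\zeta)\le\mathbb EP_n\varphi_f$. Lemma 1 with $T=\varepsilon^2r^2$ and the AM–GM inequality give

$$(1-\varepsilon)\mathbb EP\psi_f\le\mathbb E\psi_f(\zeta)+Nr^2/n.$$

Hence $\mathbb E\sup_f[(1-11\varepsilon)P\psi_f-P_n\varphi_f]\le Nr^2/n$. Finally, apply Lemma 3 with $\lambda=\varepsilon/(3r^2)$, noting that $\varphi_f\le3r^2$. ∎

**Lemma 5.** *Let $e_j(\gamma)$ be the infimum of the squared radii for which $j$ balls cover $\Phi_\gamma(\mathcal X)$. For $A>3$, with probability at least $1-\delta$, every $\ell\in\mathcal L$ with weights $\gamma$ satisfies*

$$R(\ell)\le A\hat R(\ell)+\frac{C_A}n\Big(b\log\frac{em}\delta+\sum_{j=1}^{k-1}e_j(\gamma)\Big).$$

*Proof.* Round each positive $\gamma_p$ down to the nearest number $\bar\gamma_p=(1+\varepsilon)^{-j_p}$, where $j_p\ge0$ is an integer. Keep the $c_{jp}$, and call the resulting loss $f^2$. Then $f^2\le\ell\le(1+\varepsilon)^2f^2$.

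*Approximation at one scale.* For integers $i\ge2-J$, put $r_i=\varepsilon^i$ and $a_i=\varepsilon^Jr_i$. Obtain $\gamma^{(i)}$ from $\bar\gamma$ by setting entries below $(\varepsilon a_i)^2$ to zero, and call its loss $f_i^2$. The squares of the deleted entries sum to at most $(\varepsilon a_i)^2$. Hence $f_i\le f\le f_i+\varepsilon a_i$.

Take a smallest cover of $\Phi_{\gamma^{(i)}}(\mathcal X)$ by balls of radius $\varepsilon a_i/2$. For each ball, keep one codebook center nearest to its midpoint. The distance to the retained centers also lies between $f_i$ and $f_i+\varepsilon a_i$. So Lemma 4 applies to the class of all $f$ with a given $\gamma^{(i)}$, with $N_i$ equal to the minimum of $k$ and the size of the cover. Since $\Phi_{\gamma^{(i)}}(\mathcal X)$ is the image of $\Phi_\gamma(\mathcal X)$ under a contraction,

$$N_i\le1+\#\{1\le j<k:e_j(\gamma)\ge(\varepsilon a_i/2)^2\}. \tag{8}$$

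*Union bound.* For a rounded vector $w$, let $H(w)=\sum_{p:w_p>0}(\log m+(j_p+1)\log2)$. Then $\sum_we^{-H(w)}\le(1+1/m)^m\le e$. With probability at least $1-\delta$, Lemma 4 therefore holds for all $i$ and all possible $\gamma^{(i)}$, with

$$z_i=\log(e/\delta)+i+J+H(\gamma^{(i)}).$$

*Summation.* Every value of $f$ in $(0,1]$ lies in exactly $J-2$ of the windows $(a_i/\varepsilon,\varepsilon r_i]$ and in at most $J$ of the intervals $(a_i,r_i]$. Summed over scales, the functions $\psi_f$ equal $(J-2)f^2$, and the functions $\varphi_f$ are at most $(3J+1)f^2$. Adding the inequalities and dividing by $J$ gives

$$(1-16\varepsilon)Pf^2\le(3+\varepsilon)P_nf^2+\frac1n\sum_ir_i^2(\varepsilon N_i+3z_i).$$

By (8) and geometric summation, $\sum_ir_i^2N_i\lesssim_J1+\sum_{j<k}e_j(\gamma)$. View $p$ appears in $\gamma^{(i)}$ only when $r_i^2\lesssim_J\bar\gamma_p$. Hence

$$\sum_ir_i^2H(\gamma^{(i)})\lesssim_J\sum_p\bar\gamma_p\Big(\log(em)+\log\frac1{\bar\gamma_p}\Big)\lesssim\log(em).$$

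The other terms of $z_i$ contribute $\mathcal O_J(\log(e/\delta))$. It remains to choose $J$ with $(1+\varepsilon)^2(3+\varepsilon)/(1-16\varepsilon)\le A$. ∎

*Proof of Theorem 2.* **Upper bound.** If $\tau\ge k/n$, apply Lemma 5 with $e_j\le b$. Assume from now on that $\tau<k/n$.

Project each $\Phi_p$ onto its top $t$ population eigendirections. Keep the centers, and call the new loss $\ell^\circ$. The squared norm $T_p(x)$ of the discarded part lies in $[0,b]$ and has mean at most $\tau b$. Also,

$$(\sqrt\ell-\sqrt{\ell^\circ})^2\le\sum_p\gamma_p^2T_p.$$

A Chernoff bound gives $\max_pP_nT_p\le2\tau b+b\log(2m/\delta)/n$ with probability at least $1-\delta/2$. We may thus pass between $\ell$ and $\ell^\circ$, under both $P$ and $P_n$, using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ with a small $\eta=\eta(\theta)$. Apply Lemma 5 to the projected features with factor $(A+3)/2$. It remains to show that these features satisfy $\sum_{j<k}e_j\lesssim bk_{\rm eff}$.

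For $j\ge2$, choose $\rho>0$ with $\prod_p\max\{1,\gamma_p/\rho\}^t=j$. Let $s$ be the number of weights above $\rho$. The AM–GM inequality gives $\rho\le j^{-1/(st)}/s$.

Each of these $s$ views ranges over a $t$-dimensional ball of radius $\gamma_p\sqrt b$. At most $(\gamma_p/\rho)^t$ balls of radius $3\rho\sqrt b$ cover it. Taking products, with one ball for every other view, gives

$$e_j/b\le9s\rho^2+\sum_{\gamma_p\le\rho}\gamma_p^2.$$

If $m\le2s$, the last sum is at most $s\rho^2$. Otherwise it is at most $\rho\le2j^{-2/(2st)}/(2s)$. In both cases, and also for $j=1$,

$$e_j\le11b\max_{s\le m}\frac{j^{-2/(st)}}s\le11b\,\frac{k_{\rm eff}}k\Big(\frac kj\Big)^{2/3}\qquad(j<k).$$

The sum over $j<k$ is at most $33bk_{\rm eff}$.

**Lower bound.** Suppose that $2k+1$ points have fused features at pairwise squared distance at least $r^2$. Give one point mass $1-\rho$, where $\rho\le k/(4n)$, and spread the remaining mass uniformly. By Markov's inequality, with probability at least $3/4$, fewer than $k$ observations differ from the heavy point. Placing the centers on the observed values then gives $\hat R=0$ and $R\ge\rho r^2/2$. This argument yields the first two of the three terms.

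*The term $\min\{\tau,k/n\}$.* Use identical views with orthogonal features of squared norm $b$, and put all weight on one view. Take $\rho=\min\{\tau,k/(4n)\}$. Then $\beta(K_p,1)\ge1-\rho$ and $r^2=2b$.

*The term $k_{\rm eff}/n$.* Give weight $1/s$ to $s$ views with features in $[-\sqrt{b/t},\sqrt{b/t}]^t$, and let the other views copy the first. Every $t$-PEP equals one. The fused features range over a cube of side $2\sqrt{b/t}/s$ in dimension $d=st$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so a maximal $r$-separated subset of the cube has at least $(2b/(\pi esr^2))^{d/2}$ points. We can therefore find $2k+1$ points with $r^2\gtrsim bk^{-2/(st)}/s$. Take $\rho=k/(4n)$.

*The term $\log m/n$.* Let the features be independent Bernoulli variables with mean $1-m^{-1/n}$, multiplied by $\sqrt b$. Each kernel has rank at most one. With probability $1-(1-1/m)^m>1/2$, some view vanishes on the whole sample. Put all weight on that view and all centers at zero. Then $\hat R=0$ and $R\ge b\log m/(2n)$. ∎

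**Remark 1.** Raising the PEP does not improve the order of the worst-case remainder until $1-\beta$ falls below $k/n$. Fusion can also undo most of the benefit of $\beta=1$. For $t=3$, a single view has $k_{\rm eff}=k^{1/3}$, whereas $m\ge\log k$ views have $k_{\rm eff}\asymp k/\log k$.

The three lower bounds hold for every $\theta>1$. With $m=1$, $\tau=0$, $t=\lceil\log k\rceil$ and $n=k$, they give $\Delta_\theta\gtrsim b$. Hence (2) cannot hold on $\mathcal L$ with $c_1$ independent of $k$.

## 6 Lower Bounds from Coded Base Partitions

We now show that the factor three cannot be reduced. The example has far more possible clusters than data points, so a partition can select clusters that happen to be fully observed. A code ensures that unobserved points are almost three times as far from these clusters, in squared distance.

### 6.1 The Code

**Lemma 6.** *For every $\eta\in(0,1)$ there are $\alpha\in(0,1/10)$ and $c>0$ with the following property. For all large $L$, with $w=\lceil\alpha L\rceil$, there is a linear code $\mathcal C\subseteq\mathbb F_2^L$ such that:*

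1. *at least $2^{cL}$ codewords have weight $w$;*
2. *the supports of any two distinct nonzero codewords have a union of size at least $(2-\eta)w$.*

*Proof.* Let $h_2$ be the binary entropy, and put $\alpha'=(2-\eta)\alpha$. As $\alpha\to0$, the ratio $(h_2(\alpha')+\alpha'\log_23)/h_2(\alpha)$ tends to $2-\eta$. We can thus fix $\alpha$ and $c$ with

$$h_2(\alpha')+\alpha'\log_23<2h_2(\alpha)-6c.$$

Let $\mathcal C$ be the null space of a uniformly random binary matrix with $\lfloor(h_2(\alpha)-2c)L\rfloor$ rows. Distinct nonzero binary vectors are linearly independent, so their memberships in $\mathcal C$ are pairwise independent.

The number of codewords of weight $w$ has mean $2^{2cL-o(L)}$. By Chebyshev's inequality, property 1 holds with probability $1-o(1)$. At most $\sum_{j\le(2-\eta)w}\binom Lj3^j$ pairs of vectors could violate property 2. The expected number of these pairs inside $\mathcal C$ is at most $2^{-2cL+o(L)}$. ∎

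### 6.2 The Lower Bound

**Theorem 3.** *Let $\theta>3/2$. For all large $k$ there is $n_0\asymp_\theta k\log k/\log\log k$ with the following property. For every $n\ge n_0$, there are a distribution and a finite-rank kernel, with $K(x,x)=b$ and $\beta(K,1)\ge1-n_0/n$, for which the centroids of some partition of the sample into at most $k$ clusters satisfy*

$$R(\ell)\ge\frac\theta{\theta-1}\hat R(\ell)+c_\theta\,\frac{b\,k\log k}{n\log\log k}.$$

*Here $c_\theta>0$, and the probability of this event tends to one as $k\to\infty$, uniformly in $n\ge n_0$.*

*Proof.* Choose $\eta\in(0,1)$ with $3(1-\eta)^2>A(1+\eta)$. Take $\alpha$ and $c$ from Lemma 6, and put $\nu=\eta\alpha/7$.

*Parameters.* For $q=2^h$, let $L=\lceil C_1q\rceil$ and $D=\lceil2^{cL}\rceil$. Choose the constant $C_1$ so that $D\ge\log(1/\nu)(2/\nu)^q$. Let $q$ be the largest power of two with $q^L\le k^{1/8}$. Then $q\asymp_\theta\log k/\log\log k$.

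Fix a code from Lemma 6 and $D$ of its words of weight $w$, called *directions*. Set

$$N=|\mathcal C|^h\le k^{1/8},\qquad M=\Big\lfloor\frac{(k-2)q}{2\nu N\log(1/\nu)}\Big\rfloor,\qquad n_0=\nu MN,\qquad\rho=\frac{n_0}n.$$

Then $M\to\infty$ and $n_0\asymp_\theta kq$.

*Distribution and kernel.* Take $M$ copies of the set of $h\times L$ binary matrices whose rows lie in $\mathcal C$. Call their $MN$ elements *locations*. Spread mass $\rho$ uniformly over the locations, and put mass $1-\rho$ on an extra point $*$.

For a matrix $x$ in copy $i$, with columns $x_1,\dots,x_L$, define

$$\Phi(x)=\sqrt{b/L}\,\sum_{l=1}^L\mathbf e_{i,l,x_l},\qquad\Phi(*)=\sqrt b\,\mathbf e_*,$$

where the vectors $\mathbf e$ are orthonormal. Thus $K/b$ is the average co-association kernel of $L$ base partitions. The direction $\mathbf e_*$ shows that $\beta(K,1)\ge1-\rho$. Put $r^2=bw/L$, so that $\alpha b\le r^2\le b/9$ for large $k$.

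*Geometry.* For a direction $v$, the *line* through $x$ is the set $\{x+uv^\top:u\in\mathbb F_2^h\}$ in the same copy. Its $q$ points agree in all columns outside $\operatorname{supp}v$. They are pairwise different in every column inside $\operatorname{supp}v$. The $D$ lines through $x$ meet only at $x$.

Let $\mu$ be the centroid of $j\ge1/\eta$ distinct points of a line. Each of these points is at squared distance $(1-1/j)r^2$ from $\mu$.

Now let $x'$ lie in the same copy but off the line. Some row of $x'-x$ is a codeword other than $0$ and $v$. By Lemma 6, $x'$ differs from the line in at least $(1-\eta)w$ columns outside $\operatorname{supp}v$. Each such column contributes $2b/L$ to the squared distance. Each column inside $\operatorname{supp}v$ contributes at least $(1-1/j)b/L$. Therefore

$$\|\Phi(x')-\mu\|^2\ge3(1-\eta)r^2. \tag{9}$$

By orthogonality, (9) also holds for $x'$ in any other copy.

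*Covering the sample.* Extend the sample to an infinite i.i.d. sequence, and let $n'$ be an independent Poisson variable with mean $(1-\nu)n$. Call a location *occupied* if it occurs among the first $n'$ terms. Locations are occupied independently, each with probability

$$p=1-e^{-\nu(1-\nu)}\in[\nu(1-2\nu),\nu].$$

Mark each line independently with probability $\log(1/\nu)/(Dp^{q-1})\le1$. *Keep* a line if it is marked and all its points are occupied.

Given that $x$ is occupied, the lines through it are kept independently, each with probability $\log(1/\nu)/D$. So $x$ lies on a kept line with probability at least $p(1-\nu)\ge\nu(1-3\nu)$. The expected number of kept lines is $pMN\log(1/\nu)/q\le(k-2)/2$.

The copies are independent, and each has at most $N^2$ lines and $N$ locations. The numbers of kept lines and of covered locations thus have standard deviation at most $N^2\sqrt M=o(k)$. By Chebyshev's inequality, the following events hold together with probability $1-o(1)$:

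- $n'\le n$;
- at most $k-2$ lines are kept;
- the kept lines cover at least $(1-4\nu)n_0$ locations;
- at most $(1+\nu)n_0$ observations differ from $*$.

*The partition.* For each covered location, assign one observation at that location to a kept line through it. Retain the groups with at least $1/\eta$ members as clusters. Put all observations of $*$ in one further cluster, and all remaining observations in a residual cluster. Empty clusters are omitted.

The residual cluster has at most $5\nu n_0+k/\eta\le6\nu n_0$ members. Their average squared distance to its centroid is at most $b$. The $k$-means objective of this partition, and hence also $\hat R(\ell)$, is at most

$$\rho\big((1+\nu)r^2+6\nu b\big)\le(1+\eta)\rho r^2. \tag{10}$$

*Population error.* Every location on a kept line occurs in the sample, so these locations form a fraction at most $2\nu$ of all locations. Every other location satisfies (9) for all line clusters. It is also at squared distance $2b$ from $\Phi(*)$.

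Let $\mu_0$ be the residual centroid. If $\|\Phi(x')-\mu_0\|^2<3r^2\le b/3$, then $\langle\Phi(x'),\mu_0\rangle>b/3$. This inner product is nonnegative, and its average over locations is at most $b/M$. So at most a fraction $3/M$ of the locations is that close to $\mu_0$. For large $k$ we conclude that

$$R(\ell)\ge3(1-\eta)\rho r^2\,(1-2\nu-3/M)\ge3(1-\eta)^2\rho r^2.$$

Together with (10), this gives $R(\ell)-A\hat R(\ell)\gtrsim_\theta bn_0/n$. ∎

**Remark 2.** The partition above is nearly optimal on the sample. By Lemma 6, distinct locations are at squared distance at least $2(1-\eta)r^2$. A cluster containing $j$ distinct locations therefore has sum of squares at least $(j-1)(1-\eta)r^2$. For large $k$, every partition into $k$ clusters thus has objective at least $(1-\eta)^2\rho r^2$. Since $\eta$ can be arbitrarily small, the obstruction persists for partitions within any fixed factor greater than one of the optimum.

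**Corollary 1.** *Fix $\theta>1$, $t\ge1$ and $\tau\in(0,1]$. The bound $\Delta_\theta(n,k,1,t,\tau)=\mathcal O(bk/n)$ holds uniformly in $n$ and $k$ if and only if $\theta\le3/2$.*

*Proof.* Theorem 1 gives sufficiency. Theorem 3 with $n\ge n_0/\tau$ gives necessity. ∎

## 7 Conclusion

Three is the smallest multiplicative factor for which kernel $k$-means admits a uniform remainder of order $k/n$. No fixed PEP requirement below one changes this threshold. Above it, Theorem 2 gives the optimal form of the eigenvalue proportion bound for MKKM when $t\ge3$. Two questions remain open here: the exact order of the remainder for factors below three, and whether Theorem 2 extends to the endpoint $\theta=3/2$.
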